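# Consistency of $e$-spacing tests by counting hits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Hao and Chan (2026) for their anytime-valid maximum spacing test. The logarithm of the $e$-process is a predictable gain, less a charge for each observation that hits the longest gap. One application of Markov's inequality controls the charges, so no conditional variance or martingale limit theorem is needed. The same argument proves asymptotic equivalence to the oracle $e$-process, and turns the known lower bound for vanishing densities into an exact rate. We also give a short proof of the growth theorem for the maximum spacing set, valid for every density and every diverging sublinear block size.

**Keywords:** $e$-process; goodness of fit; sequential test; spacings.

## 1 Introduction

### 1.1 Background

Spacings are a classical source of goodness-of-fit tests (Pyke, 1965). Hao and Chan (2026), henceforth HC, obtained anytime-valid versions by betting on whether the next observation falls in the longest gaps of the current sample. Their main result, Theorem 3.2, establishes the growth and consistency of the maximum spacing test. Their Proposition 3.3 compares that test with an oracle, and their Theorem 4.5 treats the maximum spacing set. To our knowledge, HC give the only earlier proofs of these results. All three rely on a martingale strong law.

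The tools used here are classical. Freedman (1973) derived Lévy's conditional Borel–Cantelli lemma from exponential inequalities, and Proposition 2.1 below is an elementary form of his method. Taking square roots of likelihood ratios goes back to Kakutani (1948) and was used for sequential forecasts by Vovk (1987). Forré (2026) bounds type-II errors through negative moments of test supermartingales. Penrose (2026) counts the records of the maximum spacing by martingale convergence. Lugosi and Nobel (1996) use subexponential counting bounds to analyze spacing histograms.

### 1.2 Setup for $e$-spacing tests

As in HC, the data transformed by the null distribution function are i.i.d. variables $U_1,U_2,\ldots$ on $[0,1]$ with a density $p$. The null hypothesis is that they are uniform. Write $\mu$ for their law, $F$ for their distribution function, and $\mathcal F_t=\sigma(U_1,\ldots,U_t)$. The *mass* of a set is its $\mu$-measure, and its *length* is its Lebesgue measure $\mathrm{Leb}$. All probabilities are computed under the true law.

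For $t\ge2$, the points $U_1,\ldots,U_{t-1}$ cut $[0,1]$ into $t$ *gaps*. Their masses are the spacings of the uniform sample $F(U_1),\ldots,F(U_{t-1})$, so they are almost surely positive and exchangeable (Pyke, 1965). The total mass of $j$ gaps in prescribed positions therefore has the law of the $j$th uniform order statistic:
$$
\mathsf P(\text{total mass}>x)=\mathsf P\{\mathrm{Bin}(t-1,x)\le j-1\}\qquad(1\le j<t,\ 0<x<1).\tag{1.1}
$$

A strategy uses $U_1,\ldots,U_{t-1}$ to select a union of gaps $\mathcal U_{t-1}$ and a forecast $h_t$ of its mass. Put
$$
I_t=\mathbb 1(U_t\in\mathcal U_{t-1}),\qquad D_{t-1}=\mathrm{Leb}(\mathcal U_{t-1}),\qquad q_t=\mu(\mathcal U_{t-1})=\mathsf E(I_t\mid\mathcal F_{t-1}).
$$
We call $\{I_t=1\}$ a *hit*. In HC, $h_t$ and $q_t$ are written $\widehat D_{t-1}$ and $\widehat D^\star_{t-1}$. The level-$\alpha$ test rejects when
$$
\Lambda_n=\prod_{t=2}^n\lambda_t,\qquad\text{where}\quad
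\lambda_t=\Big(\frac{h_t}{D_{t-1}}\Big)^{I_t}\Big(\frac{1-h_t}{1-D_{t-1}}\Big)^{1-I_t},\tag{1.2}
$$
reaches $1/\alpha$. By convention, $\lambda_t=1$ if $h_t$ or $D_{t-1}$ lies in $\{0,1\}$.

Limits and the symbols $o$, $O$, $\sim$, $\gg$ are understood along almost every sample path. We often sum asymptotic relations: if $x_t=o(y_t)$ with $y_t\ge0$ and $\sum_t y_t=\infty$, then $\sum_{t\le n}x_t=o(\sum_{t\le n}y_t)$.

This note makes two contributions.

- Methodologically, one inequality proves both cases of the consistency theorem, for the practical and oracle tests at once. No result of HC is used in any proof.
- Theoretically, the shorter proofs give more. We find the exact rate in the second case, and we remove the regularity assumptions from the spacing set theorem.

Section 2 presents the method. Sections 3 and 4 state the results for the two strategies. The appendices contain the proofs and compare them with those of HC.

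## 2 Methodology: gains and charges

When $h_t,D_{t-1}\in(0,1)$, taking logarithms in (1.2) gives
$$
\log\lambda_t=\log\frac{1-h_t}{1-D_{t-1}}-I_t\log R_t,
\qquad\text{where}\quad R_t=\frac{D_{t-1}(1-h_t)}{h_t(1-D_{t-1})}.\tag{2.1}
$$
The first term is a gain known before $U_t$ arrives. The second is a charge paid only at a hit. The following proposition controls the charges under any strategy.

**Proposition 2.1 (Counting hits).**

1. *Let $w_t\in(0,\infty)$ be $\mathcal F_{t-1}$-measurable. Almost surely, for all large $n$,*
$$
\sum_{t=2}^n I_t\log w_t\le\sum_{t=2}^n q_t(w_t-1)+2\log n.\tag{2.2}
$$
2. *If $\sum_{t=2}^n q_t\gg\log n$, then $\sum_{t=2}^n I_t\sim\sum_{t=2}^n q_t$.*

If $R_t$ has a positive finite limit, only the number of hits matters, and part 2 supplies it. If $R_t\to\infty$, part 1 with $w_t=\sqrt{R_t}$ will show that the total charge is negligible.

## 3 Maximum spacing

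### 3.1 Consistency and oracle equivalence

Let $\mathcal U_{t-1}$ be the longest gap, and set $a_t=(\log t)/t$. The practical statistic $\Lambda_n^{(1,\infty)}$ uses $h_t=a_t$. The oracle statistic $\Lambda_n^{\star(1,\infty)}$ uses $h_t=q_t$. Define
$$
L_n=\sum_{t=2}^n a_t\sim\tfrac12(\log n)^2,\qquad
S_n=\sum_{t=2}^n D_{t-1},\qquad
H_n=\sum_{t=2}^n\log\frac1{1-D_{t-1}}\ \ge S_n .
$$
With $p_{\min}$ denoting the minimum of $p$, the hypothesis of HC is the following.

**Condition 3.1 (Separation from the null).** One of these cases holds.

- Case 1 ($p_{\min}>0$): $D_{t-1}\sim ca_t$ for a constant $c\in(1,\infty)$, and $q_t\sim a_t$.
- Case 2 ($p_{\min}=0$): $\limsup_t D_{t-1}<1$, $\delta_t:=D_{t-1}/a_t\to\infty$, and $q_t=o(D_{t-1}/\log\delta_t)$.

**Theorem 3.1 (Consistency).** *Assume Condition 3.1, and let $\Lambda_n$ be either $\Lambda_n^{(1,\infty)}$ or $\Lambda_n^{\star(1,\infty)}$. Then, almost surely:*

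1. *In Case 1, $\log\Lambda_n/L_n\to c-1-\log c>0$.*
2. *In Case 2, $\log\Lambda_n\sim H_n\ge S_n\gg(\log n)^2$. In particular, $\log\Lambda_n\ge S_n/8+O(1)$.*
3. *In both cases, $\Lambda_n\to\infty$, $\mathsf E(\Lambda_n)\to\infty$, and $\log\Lambda_n^{\star(1,\infty)}/\log\Lambda_n^{(1,\infty)}\to1$.*

Theorem 3.1 contains Theorem 3.2 and Proposition 3.3 of HC. It also improves their constant $1/8$ to $1-o(1)$. This is exact whenever $D_t\to0$, because then $H_n\sim S_n$.

### 3.2 Continuous alternatives

The next observation shows the scope of Theorem 3.1. It plays no part in the proof of that theorem.

**Proposition 3.2.** *Every continuous density $p\not\equiv1$ on $[0,1]$ satisfies Condition 3.1, with $c=1/p_{\min}$ in Case 1.*

The maximum spacing test is thus consistent against every such alternative. For $p_{\min}>0$, the relation $D_{t-1}\sim a_t/p_{\min}$ is known; see Deheuvels (1984) and Penrose (2026, Lemma 4.5).

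## 4 Maximum spacing set

Fix $k\in(1,\infty)$ and deterministic positive integers $m=m_t$. Group the $t$ gaps, from left to right, into $\lceil t/m\rceil$ *blocks* of $m$ gaps, where the last block may have fewer. Let $\mathcal U_{t-1}$ be the union of the $r=\lfloor t/(mk)\rfloor$ longest blocks, and let $h_t=\lfloor t/k\rfloor/t$. Denote the resulting statistic by $\Lambda_n^{(m,k)}$.

Choose a constant $p_k$ and a set $A$ such that
$$
\{p<p_k\}\subseteq A\subseteq\{p\le p_k\},\qquad\mu(A)=1/k,
$$
and put $\pi_k=\mathrm{Leb}(A)$. This is always possible: take a $(1/k)$-quantile of $p(U_1)$ for $p_k$, and include a suitable part of $\{p=p_k\}$ in $A$. Since $A$ and its complement have positive mass, $p_k>0$ and $0<\pi_k<1$.

**Theorem 4.1 (Linear growth).** *Let $p$ be any density on $[0,1]$. If $m\to\infty$ and $m/t\to0$, then almost surely*
$$
\frac1n\log\Lambda_n^{(m,k)}\to
\frac1k\log\frac{1/k}{\pi_k}+\Big(1-\frac1k\Big)\log\frac{1-1/k}{1-\pi_k}
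=\mathrm{KL}\{\mathrm{Bern}(1/k)\,\|\,\mathrm{Bern}(\pi_k)\}.
$$
*The limit is positive unless $p=1$ almost everywhere.*

Theorem 4.5 of HC is the case in which $p$ is continuous, $\mathrm{Leb}\{p=p_k\}=0$, and $m=\lfloor t^\phi\rfloor$ with $1/2<\phi<1$. Theorem 4.1 also covers the piecewise constant notch densities in their simulations.

## A Proofs of main results

### A.1 Proof of Proposition 2.1

Since $\mathsf E(w_t^{I_t}\mid\mathcal F_{t-1})=1+q_t(w_t-1)\le e^{q_t(w_t-1)}$, the product
$$
\prod_{t=2}^n w_t^{I_t}e^{-q_t(w_t-1)}
$$
has mean at most one. By Markov's inequality, it exceeds $n^2$ with probability at most $n^{-2}$. The Borel–Cantelli lemma gives (2.2).

For part 2, take $w_t$ equal to a constant $w$ and divide (2.2) by $\sum_{t=2}^n q_t$. The ratio $\sum_{t=2}^n I_t/\sum_{t=2}^n q_t$ then has upper limit at most $(w-1)/\log w$ if $w>1$, and lower limit at least $(w-1)/\log w$ if $w<1$. Let $w\to1$ through the rationals. ∎

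### A.2 Proof of Theorem 3.1

Throughout, $h_t$ is either $a_t$ or $q_t$. Almost surely $h_t,D_{t-1}\in(0,1)$ for all $t\ge2$, so (2.1) applies.

#### A.2.1 Case 1

Here $h_t\sim a_t\to0$ and $D_{t-1}\sim ca_t$, so (2.1) reads
$$
\log\lambda_t=\{c-1+o(1)\}\,a_t-\{\log c+o(1)\}\,I_t .
$$
Since $q_t\sim a_t$ and $L_n\gg\log n$, Proposition 2.1 gives $\sum_{t=2}^nI_t\sim L_n$. Summing the display proves part 1.

#### A.2.2 Case 2

As $D_{t-1}\gg a_t$, we have $S_n\gg(\log n)^2$. Apply (1.1) to each of the $t$ gaps, with $j=1$ and $x=3(\log t)/(t-1)$. For large $t$,
$$
\mathsf P(q_t>x)\le t(1-x)^{t-1}\le t^{-2}.
$$
Hence $q_t=O(a_t)$ by the Borel–Cantelli lemma. For either choice of $h_t$, it follows that $q_t=O(h_t)$ and $h_t=o(D_{t-1})$. Because $\limsup_tD_{t-1}<1$,
$$
q_t\sqrt{R_t}=O\big(\sqrt{h_tD_{t-1}}\big)=o(D_{t-1}).
$$
Now (2.2) with $w_t=\sqrt{R_t}$ gives
$$
\sum_{t=2}^nI_t\log R_t\le2\sum_{t=2}^nq_t\sqrt{R_t}+4\log n=o(S_n).
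$$
The left side is bounded below, since $R_t\ge1$ as soon as $h_t\le D_{t-1}$. Also $\log(1-h_t)=o(D_{t-1})$. Summing (2.1) therefore yields $\log\Lambda_n=H_n+o(S_n)$, which proves part 2.

#### A.2.3 Divergence and oracle equivalence

In each case, the logarithms of both statistics are asymptotic to the same sequence, and that sequence tends to infinity. So their ratio tends to one and $\Lambda_n\to\infty$. Fatou's lemma gives $\mathsf E(\Lambda_n)\to\infty$. ∎

### A.3 Proof of Theorem 4.1

**Step 1: $\limsup_t q_t\le1/k$.** Fix $0<\varepsilon<1-1/k$. Any $r$ blocks in prescribed positions contain $j\le t/k$ gaps, so $j-1\le(t-1)/k$. By (1.1) and the inequality of Hoeffding (1963), their mass exceeds $1/k+\varepsilon$ with probability at most
$$
\mathsf P\{\mathrm{Bin}(t-1,1/k+\varepsilon)\le(t-1)/k\}\le e^{-2\varepsilon^2(t-1)}.
$$
There are at most $2^{\lceil t/m\rceil}=e^{o(t)}$ choices of positions. Thus $\sum_t\mathsf P(q_t>1/k+\varepsilon)<\infty$, and the Borel–Cantelli lemma proves the claim.

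**Step 2: $\liminf_t D_{t-1}\ge\pi_k$.** Fix $\varepsilon>0$. Delete from $A$ a set of small length and positive mass, and approximate the rest by intervals in the measure $\mathrm{Leb}+\mu$. This gives a finite union $G$ of $\ell$ disjoint intervals with $\mu(G)<1/k$ and $\mathrm{Leb}(G)>\pi_k-\varepsilon$.

An interval containing $\nu$ observations meets at most $\nu/m+2$ blocks. By the strong law for i.i.d. variables, $G$ meets at most $\{\mu(G)+o(1)\}t/m+2\ell$ blocks. Since $t/m\to\infty$, this is eventually at most $r$. The $r$ longest blocks then have total length $D_{t-1}\ge\mathrm{Leb}(G)>\pi_k-\varepsilon$.

**Step 3: Combining the bounds.** For measurable $g:[0,1]\to[0,1]$, we have $(g-\mathbb 1_A)(p-p_k)\ge0$ pointwise. Integration gives the Neyman–Pearson inequality
$$
p_k\Big(\int_0^1 g-\pi_k\Big)\le\int_0^1 gp-\frac1k .\tag{A.1}
$$
Taking $g$ to be the indicator of $\mathcal U_{t-1}$ gives
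$$
p_k(D_{t-1}-\pi_k)\le q_t-1/k .
$$
The left side has lower limit at least zero by Step 2. The right side has upper limit at most zero by Step 1. Hence $D_{t-1}\to\pi_k$ and $q_t\to1/k$.

Proposition 2.1 now gives $\sum_{t=2}^nI_t\sim n/k$. Since $h_t\to1/k$,
$$
\log\lambda_t=I_t\log\frac{1/k}{\pi_k}+(1-I_t)\log\frac{1-1/k}{1-\pi_k}+o(1),
$$
and averaging proves the stated limit.

Finally, take $g\equiv1/k$. Then (A.1) is strict unless $p=p_k$ almost everywhere. So $\pi_k>1/k$ for every nonuniform density, and the limit is positive. ∎

## B Proof of the auxiliary result

### B.1 A result on uniform spacings

The following consequence of the laws of the iterated logarithm in Devroye (1981) is used only in this appendix.

**Lemma B.1.** *The largest of the $t$ spacings generated by the first $t-1$ terms of an i.i.d. uniform sequence on $[0,1]$ is almost surely asymptotic to $(\log t)/t$.*

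### B.2 Proof of Proposition 3.2

Applying Lemma B.1 to $F(U_1),F(U_2),\ldots$ gives
$$
p_{\min}D_{t-1}\le q_t\le\{1+o(1)\}a_t .\tag{B.1}
$$
For a lower bound we restrict to a subinterval, as HC do for beta densities in their Section C.1. Fix $b>p_{\min}$ and an interval $J$ of positive length on which $p\le b$.

If $\mu(J)=0$, then $D_{t-1}\ge\mathrm{Leb}(J)$. Otherwise, the observations falling in $J$ are i.i.d. with law $\mu(\cdot\mid J)$, and their number at time $t-1$ is asymptotic to $t\mu(J)$. By Lemma B.1, $J$ contains an interval free of observations whose mass is asymptotic to
$$
\mu(J)\,\frac{\log\{t\mu(J)\}}{t\mu(J)}\sim a_t .
$$
Its length is at least $1/b$ times its mass. In both situations $\liminf_t\delta_t\ge1/b$.

Let $b\downarrow p_{\min}$ along a sequence. If $p_{\min}>0$, then (B.1) gives Case 1 with $c=1/p_{\min}>1$. If $p_{\min}=0$, then $\delta_t\to\infty$ and $q_t/D_{t-1}=O(1/\delta_t)=o(1/\log\delta_t)$. Since $D_{t-1}\le D_1<1$, Case 2 holds. ∎

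## C Discussion

For the maximum spacing, HC center each $\log\lambda_t$ at its conditional mean (their Sections A.3–A.4). They estimate the drift, bound the conditional variance, and verify the summability hypothesis of the martingale strong law in Hall and Heyde (1980, Theorem 2.18). In Case 2 this requires a random normalization and an integral comparison, followed by a second set of estimates for the oracle.

Decomposition (2.1) avoids the centering. In Case 2 the charges are eventually nonnegative, so the one-sided bound (2.2) suffices, and it applies equally to both forecasts. HC note the bound $q_t=O(a_t)$ in their Example 3.1, where it serves to check Condition 3.1. Using it inside the proof is what makes the weight $\sqrt{R_t}$ available.

For the maximum spacing set, the covering argument in Step 2 and inequality (A.1) come from Section B.3 of HC. The saving is that (A.1) lets two one-sided bounds establish both limits. This removes the two-sided estimates for individual blocks, the rate of convergence of the empirical distribution function, and the separate treatment of the incomplete block.

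We have not revisited the tuning rules or the multivariate tests in Sections 5–6 of HC.
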